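\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title[Pathwise Ordering with a Common Running Maximum]{Pathwise Ordering with a Common Running Maximum for Control Problems in Insurance and Finance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a one-dimensional controlled diffusion, possibly with downward jumps of finite variation, whose coefficients are chosen from a state-dependent set. Suppose that one feedback control maximizes the ratio of drift to variance and minimizes the ratio of jump tail to variance. Suppose also that its equation is well posed and satisfies the Engelbert--Schmidt integrability condition. We couple the resulting extremal process with any admissible process so that, after a nondecreasing time change, it is that process with some of its valleys filled in. It therefore lies above the admissible process and has exactly the same running maximum. This strengthens the comparison of B\"auerle and Bayraktar and needs no Lipschitz or monotonicity assumption. The drawdowns, downcrossings, occupation densities and claims incurred on the way to a goal are jointly stochastically minimal. Without jumps the time change can be made strictly increasing, with running maxima that differ by at most $\varepsilon$, and that agree under a square integrability condition.
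\end{abstract}

\maketitle

{\small
\begin{description}
\item[\rm\textsc{Key words}] Time change, Stochastic ordering, Drawdown, Sticky equation.
\item[\rm\textsc{AMS subject classifications}] 60H30, 60E15, 93E20, 91G05.
\end{description}
}

\section{Introduction}\label{sec:intro}\noindent
Let $(X_t)_{t\ge0}$ be a real-valued process whose drift $\mu_t$ and volatility $\sigma_t>0$ are selected, possibly using the whole past, from a set $\K(X_t)$. Pestien and Sudderth \cite{ps} proved that the chance of reaching a goal before ruin is largest when $\mu/\sigma^2$ is always maximized. Write $m(\cdot),s(\cdot)$ for the maximizers, $X^*$ for the resulting extremal process, and $M,M^*$ for the running maxima of $X,X^*$. B\"auerle and Bayraktar \cite[Theorem 2.2]{bb} traced this optimality to an ordering of paths. If $m/s^2$ is locally Lipschitz with linear growth, then after suitable time changes $X^*$ is stochastically larger than every admissible $X$.

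Such an ordering does not control drawdowns, since the higher path also has the higher running maximum. The drawdown comparison in \cite[Theorem 2.4]{bb} accordingly needs a control set that does not depend on the state. Angoshtari, Bayraktar and Young \cite{aby} later treated one state-dependent investment model by verification. They found that $X^*$ still minimizes the probability of drawdown there, and they remark that the same holds for monotone functions of the minimum and the maximum.

We prove a finer ordering, for general control sets. Assume that $(1+|m|)/s^2$ is locally integrable and that the extremal equation is well posed, without explosion. Theorem \ref{thm:main} gives a coupling and a continuous nondecreasing time change $V$ such that
\begin{equation}\label{eq:intro}
X_t\le X^*_{V(t)},\qquad\text{and $X^*_{V(t)}$ moves only while it is in contact with $X_t$.}
\end{equation}
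So the extremal path is what remains of the admissible path when some of its downward loops are cut out. In particular $M^*_{V(t)}=M_t$ for all $t$. The coupling orders all drawdowns at once. It also orders quantities that are not monotone functions of the path, such as numbers of downcrossings and occupation densities before a goal is reached. The theorem allows controlled downward jumps (claims) of finite variation, provided the extremal control also minimizes the ratio of jump tail to variance. The jump kernel need not be monotone in the state.

Two further results complete the picture. Without jumps, Theorem \ref{thm:strict} gives a strictly increasing time change $U$ with $X_t\le X^*_{U(t)}\le M_t+\varepsilon$. The first inequality is the conclusion of \cite[Theorem 2.2]{bb}, now for measurable coefficients. One can take $\varepsilon=0$ under a square integrability condition, but not in general. Theorem \ref{thm:converse} is a converse for feedback controls with locally integrable ratios that reach every higher level. It shows that our ratio conditions are necessary at almost every state above the initial one.

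Several ingredients have a history. Removing a Lipschitz condition by means of scale functions and local times is classical, see \cite{legall}. The level-crossing order of \cite{ig,irle,fp} compares first passage times of skip-free processes without stochastic monotonicity, and the idea of letting the leading chain wait for the other comes from that work. For two Brownian motions with constant drifts, \eqref{eq:intro} is Warren's coupling of sticky Brownian motion with its driving noise \cite{warren}. It corresponds to the Poisson pruning of the Brownian tree \cite{as}, which was extended to L\'evy trees in \cite{adv}. These works concern Markov or semi-Markov processes, whereas our $X$ is arbitrary. A recent comparison of a controlled epidemic diffusion with a Markov reference system at successive level crossings is in \cite{epi}. Our passage to the limit uses, as does \cite{kon}, that a semimartingale accumulates little quadratic variation near a point. Theorem \ref{thm:strict} uses a variant of the multiplicative decomposition of a submartingale, for which see \cite{nik}.

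Section \ref{sec:mod} contains the model and the main theorem. Section \ref{sec:special} treats diffusions, feedback controls and uncontrolled volatility. In Section \ref{sec:drawdown} we minimize ruin and drawdown probabilities and solve two insurance problems.

\section{The Model}\label{sec:mod}\noindent
We work on filtered probability spaces $(\Omega,\F,(\F_t),\PP)$ satisfying the usual conditions. They carry an $(\F_t)$-Brownian motion $W$ and an $(\F_t)$-Poisson random measure $\Pi$ on $(0,\infty)^2$ with Lebesgue intensity. A \emph{claim measure} is a measure $\nu$ on $(0,\infty)$ with $\|\nu\|:=\int(y\wedge1)\,\nu(dy)<\infty$. Put
\[
\bar\nu(y):=\nu((y,\infty)),\qquad q(\nu,z):=\inf\{y>0:\bar\nu(y)\le z\}.
\]
The image of Lebesgue measure under $q(\nu,\cdot)$ agrees with $\nu$ on $(0,\infty)$, and $q$ increases with $\bar\nu$. The controlled process is
\begin{equation}\label{eq:sde}
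X_t=x+\int_0^t\mu_u\,du+\int_0^t\sigma_u\,dW_u-J_t,\qquad
J_t=\int_0^t\!\!\int_0^\infty q(\nu_u,z)\,\Pi(du,dz).
\end{equation}
Thus claims of size $y$ arrive at rate $\nu_t(dy)$. For each $z\in\R$ we are given a set $\K(z)$ of triples $(\mu,\sigma,\nu)$ with $\sigma>0$. The controls are predictable, satisfy $(\mu_t,\sigma_t,\nu_t)\in\K(X_{t-})$ for $dt\otimes d\PP$-almost all $(t,\omega)$, and
\begin{equation}\label{eq:int}
\int_0^t\big(|\mu_u|+\sigma_u^2+\|\nu_u\|\big)\,du<\infty\quad\text{a.s. for all }t.
\end{equation}
The class of all such processes is $\A(x)$, and $M_t:=\sup_{u\le t}X_u$. If $\nu=0$ in every triple, we say that there are \emph{no claims}. This is the model of \cite{bb}, because a progressive control agrees almost everywhere with a predictable one.

Fix a measurable selection $(m(z),s(z),n(z,\cdot))\in\K(z)$ and let $r:=m/s^2$. Our assumptions are as follows.
\begin{itemize}
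\item[(A1)] The function $(1+|m|)/s^2$ is locally integrable.
\item[(A2)] For each $x$, equation \eqref{eq:sde} with the feedback control $(m,s,n)(X_{t-})$ has a weak solution $X^*\in\A(x)$. Its law $P_x$ is unique and measurable in $x$.
\item[(R)] For all $z\in\R$, $(\mu,\sigma,\nu)\in\K(z)$ and $y>0$,
\[
\frac{\mu}{\sigma^2}\le\frac{m(z)}{s^2(z)},\qquad
\frac{\bar\nu(y)}{\sigma^2}\ge\frac{\bar n(z,y)}{s^2(z)}.
\]
\end{itemize}
Without claims, (R) is the definition of the extremal process in \cite{bb}. In that case (A1) is the Engelbert--Schmidt condition quoted there, and it implies (A2) unless the solution explodes \cite[Theorem 5.5.15]{ks}.

We use It\^o's formula for functions with an absolutely continuous derivative \cite[Theorems IV.70 and IV.71]{protter}. Applied to a convex function with second derivative $g$, it shows that
\begin{equation}\label{eq:occ}
\int_0^tg(Y_u)\,d\langle Y^c\rangle_u<\infty\quad\text{a.s.}
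\end{equation}
for every semimartingale $Y$ and every locally integrable $g\ge0$. Here $Y^c$ is the continuous martingale part of $Y$.

We first record how to recognize a time change of $X^*$. The clock is allowed to stay bounded.

\begin{lemma}\label{lem:time}
Assume {\rm(A2)} and put $\Phi:=|m|+s^2+\|n\|$. Let $V$ be a finite, continuous, nondecreasing adapted process with $V(0)=0$. Let $Z$ be adapted, with $I_t:=\int_0^t\Phi(Z)\,dV<\infty$ and
\[
Z_t=x+\int_0^tm(Z_u)\,dV(u)+N_t-K_t .
\]
Here $N$ is a continuous local martingale with $d\langle N\rangle=s^2(Z)\,dV$, and $K$ is a nondecreasing pure jump process whose jump measure has compensator $n(Z_{t-},dy)\,dV(t)$. Both start at $0$. Then an extension of the probability space carries a process $X^*$ with law $P_x$ such that $Z_t=X^*_{V(t)}$ for all $t$.
\end{lemma}

\begin{proof}
Suppose first that $I_\infty<\infty$ a.s.\ on $\{V(\infty)<\infty\}$. On this event all three parts of $Z$ converge, so $Z_\infty$ exists. Let $T(v):=\inf\{t:V(t)>v\}\le\infty$ and $\tilde X_v:=Z_{T(v)}$. For rational $a$, the characteristics of $Z$ vanish on the predictable interval $(a,T(V(a))]$. Hence $Z$ is constant on every closed interval on which $V$ is constant, and $\tilde X_{V(t)}=Z_t$.

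For $f\in C_b^2(\R)$ put
\[
\LL f(z):=m(z)f'(z)+\tfrac12s^2(z)f''(z)+\int\big(f(z-y)-f(z)\big)\,n(z,dy).
\]
Since $|\LL f|$ is bounded by a multiple of $\Phi$, the process $f(Z)-\int\LL f(Z)\,dV$ is a bounded martingale if it is stopped when $I$ reaches a given level. By optional sampling,
\[
f(\tilde X_v)-\int_0^{v\wedge V(\infty)}\LL f(\tilde X_u)\,du
\]
is a local martingale for $(\F_{T(v)})$. On $\{V(\infty)<\infty\}$, continue $\tilde X$ after time $V(\infty)$ by a conditionally independent path with law $P_{Z_\infty}$. The resulting process $X^*$ solves the martingale problem for $\LL$. It is therefore a weak solution \cite[Theorems II.2.42 and III.2.26]{js} and has law $P_x$.

It remains to verify the supposition. It holds for $Z$ and $V$ stopped at a fixed time $k$. The case just treated thus gives
\[
\PP\big(V(\infty)\le v,\ I_k>j\big)\le P_x\Big(\int_0^v\Phi(X^*_u)\,du>j\Big).
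\]
Now let $k\to\infty$, then $j\to\infty$, and then $v\to\infty$.
\end{proof}

The ordering we are going to prove rests on the following relation between paths. We use the convention $f(0-)=f(0)$.

\begin{definition}\label{def:fill}
Let $f,g:\R_+\to\R$ be c\`adl\`ag without upward jumps. We call $g$ a \emph{filling} of $f$ if $g(0)=f(0)$, $g\ge f$, and $g$ is constant on every interval $[u,t]$ such that $g(v-)>f(v-)$ for all $v\in(u,t]$.
\end{definition}

For continuous paths this means that some valleys of $f$ are replaced by horizontal segments. With jumps, such a segment may also begin partway down a jump of $f$.

Let $g$ be a filling of $f$ and $\gamma(t):=\sup\{u\le t:g(u-)=f(u-)\}$. The supremum is attained by left continuity. Consequently
\begin{equation}\label{eq:last}
g\text{ is constant on }[\gamma(t),t]\qquad\text{and}\qquad g(t)\le g(\gamma(t)-)=f(\gamma(t)-).
\end{equation}
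In particular $f$ and $g$ have the same running maximum. Here is our main result.

\begin{theorem}\label{thm:main}
Assume {\rm(A1), (A2)} and {\rm(R)}, and let $X\in\A(x)$. On an extension of the probability space there are a process $X^*$ with law $P_x$ and a continuous nondecreasing time change $V:\R_+\to\R_+$ such that, almost surely, $(X^*_{V(t)})$ is a filling of $(X_t)$ and
\begin{equation}\label{eq:clock}
V(t)=\int_0^t1_{\{X^*_{V(u)}=X_u\}}\,\frac{\sigma_u^2}{s^2(X_u)}\,du .
\end{equation}
In particular
\[
X_t\le X^*_{V(t)}\qquad\text{and}\qquad M_t=M^*_{V(t)}\qquad\text{for all }t\ge0,
\]
and $V(\infty)=\infty$ on the event $\{\sup_tX_t=\infty\}$.
\end{theorem}

\begin{proof}
Put
\[
c_u:=\frac{\sigma_u^2}{s^2(X_{u-})},\qquad\mu_u':=c_u\,m(X_{u-}),\qquad\nu'_u:=c_u\,n(X_{u-},\cdot).
\]
By (R) we have $\mu'\ge\mu$ and $\bar\nu'\le\bar\nu$. By (A1) and \eqref{eq:occ}, $\int_0^t(c_u+|\mu'_u|)\,du<\infty$. Let
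\[
S_t:=x+\int_0^t\mu'_u\,du+\int_0^t\sigma_u\,dW_u-J'_t,\qquad
J'_t:=\int_0^t\!\!\int_0^\infty q(\nu'_u,z)\,\Pi(du,dz).
\]
Then $A:=S-X$ is nondecreasing. In Steps 1--4 we construct a weak solution of the sticky equation
\begin{equation}\label{eq:sticky}
Z_t=x+\int_0^t1_{\{Z_{u-}=X_{u-}\}}\,dS_u,\qquad Z\ge X .
\end{equation}

We will use the following fact twice. For predictable processes $K^i$ with $|K^i|\le1$,
\begin{equation}\label{eq:fact}
\int_0^t(K^i_u)^2\sigma_u^2\,du\xrightarrow{\ \PP\ }0
\quad\Longrightarrow\quad\int_0^tK^i_u\,dS_u\xrightarrow{\ \PP\ }0 .
\end{equation}
Indeed, since $\sigma>0$, the hypothesis says that $K^i\to0$ in $du\otimes d\PP$-measure on $[0,t]\times\Omega$. Every subsequence then has a further subsequence tending to $0$ outside a predictable null set. The integral of the indicator of that set against $S$ vanishes, so dominated convergence for stochastic integrals applies.

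\emph{Step 1: Approximate solutions.} Fix $k\in\N$. We let $Z^k$ follow the increments of $S$ until it is at least $1/k$ above $X$, and then let it wait until $X$ catches up. Formally, $\alpha_0:=0$ and
\[
\beta_j:=\inf\{t>\alpha_j:A_t-A_{\alpha_j}\ge1/k\},\qquad
\alpha_{j+1}:=\inf\{t>\beta_j:X_t\ge X_{\beta_j}+A_{\beta_j}-A_{\alpha_j}\}.
\]
Since $A$ is finite, $\alpha_j\to\infty$. Set
\[
H^k:=\sum_j1_{(\alpha_j,\beta_j]},\qquad Z^k:=x+\int H^k\,dS,\qquad G^k:=Z^k-X .
\]
As $X$ has no upward jumps, $G^k_{\alpha_j}=0$ whenever $\alpha_j<\infty$. Hence $G^k\ge0$, and $H^k_u=1$ implies $G^k_{u-}\le1/k$.

\emph{Step 2: Little waiting takes place close to $X$.} The continuous martingale part of $G^k$ is $-\int(1-H^k)\sigma\,dW$. The rest of $G^k$ has variation at most $B_t:=\int_0^t(|\mu_u|+|\mu'_u|)\,du+J_t$. Apply It\^o's formula to $f(z)=\delta e^{-z/\delta}$. On $\R_+$ we have $f\le f(0)$, $|f'|\le1$ and $f''\ge(e\delta)^{-1}1_{[0,\delta]}$. This gives
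\begin{equation}\label{eq:near}
\int_0^t(1-H^k_u)1_{\{G^k_u\le\delta\}}\sigma_u^2\,du
\le2e\delta\Big(B_t+\Big|\int_0^tf'(G^k_{u-})(1-H_u^k)\sigma_u\,dW_u\Big|\Big).
\end{equation}
The last integral has bracket at most $\int_0^t\sigma_u^2\,du$. So the term in parentheses is bounded in probability, uniformly in $k$ and $\delta$.

Let $\phi_\delta(z):=\min\{1,(2-2z/\delta)^+\}$. For $k\ge2/\delta$, Step 1 gives
\[
0\le\phi_\delta(G^k_{u-})-H^k_u\le(1-H^k_u)1_{\{G^k_{u-}\le\delta\}}.
\]
Apply \eqref{eq:near} and \eqref{eq:fact} along arbitrary sequences $\delta_i\to0$ and $k_i\ge2/\delta_i$. We obtain
\begin{equation}\label{eq:eta}
\eta_t(\delta):=\sup_{k\ge2/\delta}\E\Big[1\wedge\Big|Z^k_t-x-\int_0^t\phi_\delta(G^k_{u-})\,dS_u\Big|\Big]\longrightarrow0\qquad(\delta\to0).
\end{equation}

\emph{Step 3: A limit on an extended space.} Let $(T_j)$ be stopping times with disjoint graphs that exhaust the jumps of $J'$, and put $H^k_\infty:=0$. The processes $C^k:=\int H^k(\mu'\,du+\sigma\,dW)$ are tight in $C[0,\infty)$, because the increments of their drifts and brackets are dominated by those of fixed continuous processes. So $\zeta^k:=(C^k,(H^k_{T_j})_j)$ is tight in the Polish space $E:=C[0,\infty)\times\{0,1\}^{\N}$.

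We use the compactness theorem for stable convergence \cite{jm}. It provides a subsequence and a probability $\bar\PP$ on $\Omega\times E$ with first marginal $\PP$ such that
\begin{equation}\label{eq:stable}
\E F(\cdot,\zeta^k)\to\bar\E F
\end{equation}
for every bounded measurable $F$ that is continuous in its second argument. For $\zeta=(w,(h_j))\in E$ define
\[
Z_t(\omega,\zeta):=x+w(t)-\sum_jh_j\,\Delta J'_{T_j}(\omega)1_{\{T_j(\omega)\le t\}} .
\]
The jumps of $J'$ are locally summable, so $Z$ is c\`adl\`ag in $t$ and continuous in $\zeta$. Also $Z(\cdot,\zeta^k)=Z^k$. By \eqref{eq:stable}, $G:=Z-X\ge0$ almost surely.

Give $\Omega\times E$ the usual augmentation of the filtration $\F_t\vee\sigma(Z_u:u\le t)$. Let $N$ be a bounded $(\F_t)$-martingale. Take $u_1,\dots,u_l\le u<t$, an event $D\in\F_u$ and a bounded continuous function $\psi$. Since $Z^k$ is adapted,
\[
\bar\E\big[(N_t-N_u)1_D\,\psi(Z_{u_1},\dots,Z_{u_l})\big]
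=\lim_k\E\big[(N_t-N_u)1_D\,\psi(Z^k_{u_1},\dots,Z^k_{u_l})\big]=0 .
\]
Thus martingales remain martingales on the extension. In particular $W$ and $\Pi$ keep their defining properties, and $X$ and $S$ keep their decompositions.

\emph{Step 4: The limit solves \eqref{eq:sticky}.} Fix $t$ and $\delta$. For $l\in\N$ let $[u]$ be the largest multiple of $t/l$ that is strictly smaller than $u$, and put $\Sigma_l(G):=\int_0^t\phi_\delta(G_{[u]})\,dS_u$. This is a finite sum, and it is continuous in $\zeta$. We have
\[
|G^k_{u-}-G^k_{[u]}|\le|C^k_u-C^k_{[u]}|+(J'_{u-}-J'_{[u]})+|X_{u-}-X_{[u]}|.
\]
The function $\phi_\delta$ is Lipschitz and $(C^k)$ is tight. Hence \eqref{eq:fact} shows that
\[
\Sigma_l(G^k)-\int_0^t\phi_\delta(G^k_{u-})\,dS_u\to0\qquad(l\to\infty)
\]
in probability, uniformly in $k$. In $\E[1\wedge|Z^k_t-x-\Sigma_l(G^k)|]$ let first $k\to\infty$, using \eqref{eq:stable}, and then $l\to\infty$. The result is
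\[
\bar\E\Big[1\wedge\Big|Z_t-x-\int_0^t\phi_\delta(G_{u-})\,dS_u\Big|\Big]\le\eta_t(\delta).
\]
As $\delta\to0$ the integrand tends pointwise to $H_u:=1_{\{G_{u-}=0\}}$. Dominated convergence and \eqref{eq:eta} give \eqref{eq:sticky}.

\emph{Step 5: Identification.} By \eqref{eq:sticky}, $Z$ has no upward jumps. If $H=0$ on $(u,t]$, then the drift, the bracket and the jump part of $Z$ are constant on $[u,t]$, and so is $Z$. Thus $Z$ is a filling of $X$.

Let $V(t):=\int_0^tH_uc_u\,du$. Since $Z_{u-}=X_{u-}$ when $H_u=1$,
\[
H\mu'\,du=m(Z_-)\,dV,\qquad H\sigma^2\,du=s^2(Z_-)\,dV,\qquad H\nu'(dy)\,du=n(Z_-,dy)\,dV .
\]
Lemma \ref{lem:time} yields $Z=X^*_V$ with $X^*$ of law $P_x$. Formula \eqref{eq:clock} holds because there are only countably many jumps. The equality of the maxima follows from \eqref{eq:last}, as $V$ maps $[0,t]$ onto $[0,V(t)]$. The last claim holds because $X^*$ does not explode.
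\end{proof}

To see what the theorem orders, fix a goal $b>x$ and let $\tau_b:=\inf\{t:X_t\ge b\}$. On $\{\tau_b<\infty\}$ we consider the following \emph{losses}, in which all functions are Borel.
\begin{itemize}
\item[(a)] $\sup_{t\le\tau_b}h(X_t,M_t)$, where $h$ is nonincreasing in its first argument.
\item[(b)] The number of passages of $X$ from above $a'$ to below $a$ during $[0,\tau_b]$, where $a<a'$.
\item[(c)] $\int_0^{\tau_b}g(X_t,M_t)\,d\langle X^c\rangle_t$, where $g\ge0$.
\item[(d)] $\sum_{t\le\tau_b}\chi(X_{t-},-\Delta X_t)$, where $\chi$ is nondecreasing in its second argument and $\chi(\cdot,0)=0$.
\item[(e)] $\int_0^{\tau_b}g(X_t,M_t)\,dt$, where $g\ge0$.
\item[(f)] The supremum of the lengths of the intervals in $[0,\tau_b]$ throughout which $X_t<\xi(M_t)$, for a function $\xi$.
\end{itemize}
On $\{\tau_b=\infty\}$ every loss is defined to be $+\infty$.

\begin{corollary}\label{cor:loss}
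Under the assumptions and the coupling of Theorem \ref{thm:main}, almost surely every loss of type {\rm(a)--(d)}, for every goal, is at most as large for $X^*$ as for $X$. If moreover $\sigma\le s(z)$ for all $z$ and all $(\mu,\sigma,\nu)\in\K(z)$, the same holds for types {\rm(e)} and {\rm(f)}. Hence $X^*$ minimizes any vector of these losses over $\A(x)$ in the usual stochastic order.
\end{corollary}

\begin{proof}
Let $Z=X^*_V$. We may assume $\tau_b<\infty$. Then $X^*$ reaches $b$ by time $V(\tau_b)$, so it suffices to bound its losses over $[0,V(\tau_b)]$. Type (a) follows from $Z\ge X$ and $M^*_V=M$.

For (b), take $t_1<\dots<t_{2l}\le\tau_b$ with $Z_{t_{2i-1}}>a'$ and $Z_{t_{2i}}<a$. Then $X_{t_{2i}}<a$. By \eqref{eq:last}, $X_{\gamma(t_{2i-1})-}>a'$, and $\gamma(t_{2i-1})>t_{2i-2}$ for $i\ge2$. So $X$ also makes at least $l$ passages.

For (c), formula \eqref{eq:clock} gives
\[
\int_0^{V(\tau_b)}g(X^*_v,M^*_v)s^2(X^*_v)\,dv=\int_0^{\tau_b}1_{\{Z_t=X_t\}}\,g(X_t,M_t)\sigma_t^2\,dt .
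\]

For (d), each jump of $X^*$ in $[0,V(\tau_b)]$ is a jump of $Z$ at some $t\le\tau_b$. At such a time $Z_{t-}=X_{t-}$ and $Z_t\ge X_t$. So $X$ jumps from the same point by at least as much.

Under the extra assumption, $dV\le1_{\{Z_t=X_t\}}\,dt$, and (e) follows like (c). Finally, suppose that $X^*<\xi(M^*)$ on an interval. Then $X<\xi(M)$ on its preimage under $V$, which is an interval of at least the same length. This proves (f).
\end{proof}

\section{Some Special Problems}\label{sec:special}

\subsection{Controlled Diffusions}
The time changes in \cite{bb} are strictly increasing, while $V$ has flat pieces. Without claims there is a second, explicit coupling that avoids them. It uses the scale function
\[
p(z):=\int_0^z\exp\Big(-2\int_0^ar(y)\,dy\Big)\,da .
\]

\begin{theorem}\label{thm:strict}
Suppose that there are no claims. Assume {\rm(A1), (A2)} and {\rm(R)}, and let $X\in\A(x)$.
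\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there are, on an extension of the probability space, a process $X^*$ with law $P_x$ and a continuous strictly increasing $U:\R_+\to\R_+$ with $U(0)=0$ such that almost surely
\[
X_t\le X^*_{U(t)}\le M_t+\varepsilon\qquad\text{for all }t\ge0 .
\]
The map $U$ is onto on the event $\{\sup_tX_t=\infty\}$.
\item[(ii)] The same holds with $\varepsilon=0$, so that $M^*_{U(t)}=M_t$, if there is a locally integrable function $\rho$ with
\begin{equation}\label{eq:girs}
\int_0^t\Big(\frac{\mu_u}{\sigma_u^2}-\rho(X_u)\Big)^2\sigma_u^2\,du<\infty\quad\text{a.s. for all }t .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By It\^o's formula, $Y:=p(X)=p(x)+N-A$, where
\[
N:=\int p'(X)\sigma\,dW,\qquad A:=\int p'(X)\big(r(X)\sigma^2-\mu\big)\,du .
\]
By (R), $A$ is nondecreasing. For $\varepsilon\ge0$ put $\Gamma:=p(M+\varepsilon)$ and $D:=\Gamma-Y\ge0$. It suffices to find a progressive process $\kappa$ with values in $(0,1]$ such that
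\begin{equation}\label{eq:kappa}
\hat Y:=\Gamma-\kappa D=p(x)+\int\kappa\,dN .
\end{equation}
Indeed, then $Y\le\hat Y\le\Gamma$, so $Z:=p^{-1}(\hat Y)$ is well defined and $X\le Z\le M+\varepsilon$. By It\^o's formula, $Z$ has drift $r(Z)\,d\langle Z\rangle$, and
\[
d\langle Z\rangle=\kappa^2\sigma^2\,\frac{p'(X)^2}{p'(Z)^2}\,du .
\]
Thus $U:=\int s^{-2}(Z)\,d\langle Z\rangle$ is strictly increasing. Both $U$ and $\int|m(Z)|\,dU$ are finite by (A1) and \eqref{eq:occ}. Lemma \ref{lem:time} gives $Z=X^*_U$. As $X^*$ does not explode, $U(\infty)=\infty$ when $X$ is unbounded above.

(i) Here $D>0$. Let $\Lambda:=\int D^{-1}(d\Gamma+dA)$ and
\[
\kappa_t:=e^{-\Lambda_t}\Big(1+\int_0^te^{\Lambda_u}\frac{d\Gamma_u}{D_u}\Big)\in(0,1].
\]
Then $\kappa_0=1$ and $D\,d\kappa=(1-\kappa)\,d\Gamma-\kappa\,dA$. Since $dD=d\Gamma-dN+dA$, the product rule gives \eqref{eq:kappa}.

(ii) Now $\Gamma=p(M)$ is constant on each excursion of $D$ away from $0$. Let $\gamma_t$ be the last zero of $D$ in $[0,t]$ and put
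\[
\kappa_t:=\exp\Big(-\int_{\gamma_t}^t\frac{dA_u}{D_u}\Big)\in[0,1].
\]
We first check \eqref{eq:kappa}. For $\delta>0$ let $\alpha_1<\beta_1<\alpha_2<\cdots$ be the successive times at which $D$ reaches $\delta$ and then returns to $0$. Put $\kappa^\delta_t:=\exp(-\int_{\alpha_j}^tD^{-1}dA)$ on $[\alpha_j,\beta_j)$, and $\kappa^\delta:=1$ on the set $O_\delta$ of all other times. The process $\Gamma-\kappa^\delta D$ is continuous. On $[\alpha_j,\beta_j)$ its differential is $\kappa^\delta dN$, and on $O_\delta$ it equals $Y$. Hence
\[
\Gamma_t-\kappa^\delta_tD_t=p(x)+\int_0^t\kappa^\delta\,dN-\int_0^t1_{O_\delta}\,dA .
\]
As $\delta\to0$ we have $\kappa^\delta\to\kappa$ pointwise. Moreover $O_\delta\subset\{D\le\delta\}$, and $\{u:D_u=0\}$ is Lebesgue null by the occupation formula and $\sigma>0$. So the last integral tends to $0$, and \eqref{eq:kappa} follows.

It remains to prove $\kappa>0$, and only here do we use \eqref{eq:girs}. Let $\tilde p$ be defined like $p$, with $\rho$ in place of $r$. Let $R$ be the first time at which one of $t$, $|X_t|$, $A_t$ and the integral in \eqref{eq:girs} reaches a given level $j>|x|$. By Girsanov's theorem, $\tilde p(X_{\cdot\wedge R})$ is a bounded martingale under some $\Q\sim\PP$. There is a constant $C$ with $\tilde D:=\tilde p(M)-\tilde p(X)\le CD$ on $[0,R]$.

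Fix $\delta>0$. Let $E_u$ be the event that $u<R$ and that, for some $t\in[u,R]$, we have $\tilde D_t\ge\delta$ and $\tilde D>0$ on $[u,t]$. From time $u$ until its next zero, $\tilde D_{\cdot\wedge R}$ is a nonnegative $\Q$-martingale. The maximal inequality gives $\Q(E_u\mid\F_u)\le CD_u/\delta$. Since $A$ has an adapted Lebesgue density, Fubini's theorem yields
\[
\E_\Q\int_0^R1_{E_u}\frac{dA_u}{D_u}\le\frac C\delta\,\E_\Q A_R<\infty .
\]
So almost surely this integral is finite for all rational $\delta>0$ and all integers $j>|x|$. Given $t$ with $D_t>0$, choose $j$ with $R>t$ and $\delta<\tilde D_t$. Then $E_u$ occurs for all $u\in(\gamma_t,t]$, and therefore $\kappa_t>0$. If $D_t=0$, then $\kappa_t=1$.
\end{proof}

Condition \eqref{eq:girs} holds whenever $\int_0^t(\mu_u/\sigma_u)^2du<\infty$ for all $t$. It also holds for every feedback control with a locally integrable ratio $\mu/\sigma^2$. For such controls, for state-dependent $\K$ and for every real $\alpha$ we obtain
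\[
\big(X_t-\alpha M_t\big)\le_{st}\big(X^*_{U(t)}-\alpha M^*_{U(t)}\big),
\]
where $\le_{st}$ is the usual stochastic order of processes. This should be compared with \cite[Theorem 2.4]{bb}. With $V$ in place of $U$ it holds for all admissible controls.

Part (ii) is false if \eqref{eq:girs} is simply omitted. Allow every drift $\mu\le0$ with $\sigma=1$, so that $X^*$ is a Brownian motion. Let $-X$ be a three-dimensional Bessel process started at $0$. Then $X\in\A(0)$ and $M\equiv0$, whereas $M^*_v>0$ for every $v>0$.

\subsection{Feedback Controls}
We next show that the inequalities in (R) are forced by the conclusion of Corollary \ref{cor:loss}, even if that conclusion is required only in expectation.

\begin{theorem}\label{thm:converse}
Let $X,X^*\in\A(x)$ be driven by measurable feedback controls $(\mu,\sigma,\nu)(\cdot)$ and $(m,s,n)(\cdot)$, where {\rm(R)} is not assumed. Suppose that $(|\mu|+\|\nu\|)/\sigma^2$ and $(|m|+\|n\|)/s^2$ are locally integrable and that $\sup_tX_t=\infty$ a.s. If every loss of type {\rm(c)} or {\rm(d)} has at most as large an expectation for $X^*$ as for $X$, then for almost every $a>x$ and all $y>0$,
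\[
\frac{\mu(a)}{\sigma^2(a)}\le\frac{m(a)}{s^2(a)},\qquad
\frac{\bar\nu(a,y)}{\sigma^2(a)}\ge\frac{\bar n(a,y)}{s^2(a)} .
\]
\end{theorem}

\begin{proof}
Write $\rho:=\mu/\sigma^2$, $\lambda:=\nu/\sigma^2$ and $w:=|\rho|+\|\lambda\|$. Let $L^a$ be the semimartingale local time of $X$ and $\ell_b(a):=\E L^a_{\tau_b}$. We claim that for almost every $a>x$,
\begin{equation}\label{eq:green}
\ell_b(a)=2(b-a)-2\rho(a)(b-a)^2+o\big((b-a)^2\big)\qquad(b\downarrow a).
\end{equation}
Take $x<a<b$ with $b-a\le1$ and $\int_a^bw\le1/4$. Let $R$ be the minimum of $\tau_b$, of $j$, and of the time at which the integral in \eqref{eq:int} reaches $j$. By Tanaka's formula, $\ell^R(z):=\E L^z_R$ is bounded on $[a,b]$. Together with the occupation formula it gives
\begin{equation}\label{eq:tanaka}
\ell^R(a)=2\E(X_R-a)^+-2\int_a^b\ell^R(z)\Big(\rho(z)-\int\big(y\wedge(z-a)\big)\lambda(z,dy)\Big)dz .
\end{equation}
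The same identity holds with any point of $[a,b]$ in place of $a$. Taking suprema we find $\ell^R\le4(b-a)$ on $[a,b]$. Now let $j\to\infty$. Then $\ell_b\le4(b-a)$ on $[a,b]$, and \eqref{eq:tanaka} holds for $\ell_b$ with first term $2(b-a)$. It follows that
\[
\sup_{z\in[a,b]}|\ell_b(z)-2(b-z)|\le8(b-a)\int_a^bw=o(b-a).
\]
Let $a$ be a Lebesgue point of $\rho$ and of all the functions $w_i(z):=\int(y\wedge i^{-1})\lambda(z,dy)$, $i\in\N$. Then
\[
\int_a^b\ell_b(z)\rho(z)\,dz=\rho(a)(b-a)^2+o\big((b-a)^2\big).
\]
For each $i$, the claim term in \eqref{eq:tanaka} is at most $8(b-a)^2(w_i(a)+o(1))$, and $w_i(a)\to0$ as $i\to\infty$. This proves \eqref{eq:green}.

Taking $g=0$ in (c) shows that $X^*$ also reaches every goal almost surely. Its expected local time $\ell^*_b$ therefore satisfies \eqref{eq:green} with $r$ in place of $\rho$. For a Borel set $B\subset(x,b)$, take $g(z,\cdot)=1_B(z)$ in (c), and in (d) count the claims larger than $y$ that occur from a state in $B$. For $X$ the expectations are $\int_B\ell_b(z)\,dz$ and $\int_B\ell_b(z)\bar\lambda(z,y)\,dz$, and likewise for $X^*$. Hence, for almost every $a>x$ and all rational $b>a$ and $y>0$,
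\[
\ell^*_b(a)\le\ell_b(a),\qquad\ell^*_b(a)\frac{\bar n(a,y)}{s^2(a)}\le\ell_b(a)\bar\lambda(a,y).
\]
Let $b\downarrow a$. The second order terms in \eqref{eq:green} give $\rho(a)\le r(a)$. The first order terms give the inequality for the tails, which extends to all $y$ by right continuity.
\end{proof}

\subsection{Uncontrolled Volatility}
Suppose that all triples in $\K(z)$ have the volatility $s(z)$. Then (R) says that $m$ is the largest drift and $\bar n$ the smallest tail at each state, and all six parts of Corollary \ref{cor:loss} apply. Under (A1) and (A2), $X^*$ therefore reaches every goal sooner than $X$. If $X$ reaches the goal, then $X^*$ also spends no more time in any Borel set on the way. Its longest spell below a level is no longer either, which is the relevant quantity for Parisian ruin. Only coefficients at the same state are compared.

This case also explains why we solved \eqref{eq:sticky} weakly. Let $X=W$, and let $X^*$ be a Brownian motion with drift $m>0$. Then $G=Z-X$ satisfies
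\[
dG_t=-1_{\{G_t>0\}}\,dW_t+m1_{\{G_t=0\}}\,dt .
\]
This is the equation of sticky Brownian motion, which has no solution adapted to $W$, see \cite{warren}.

\section{Minimizing the Probability of Ruin and Drawdown}\label{sec:drawdown}\noindent
For a locally bounded Borel function $\xi$ let
\[
\Psi_\xi(X):=\PP\big(X_t\le\xi(M_t)\text{ for some }t\ge0\big).
\]
A constant $\xi$ describes ruin. The choices $\xi(z)=\alpha z$ and $\xi(z)=z-d$ describe relative and absolute drawdown.

On an infinite horizon one must exclude controls that survive by coming to rest. For instance, if $\mu=0$ and any $\sigma\in(0,1]$ is allowed, then $\sigma_t=e^{-t}$ avoids ruin with positive probability, while Brownian motion does not. In \cite{bb} the corresponding requirement $\int_0^\infty\sigma_t^2\,dt=\infty$ is implicit in the finiteness of the time change. We use the class $\A_0(x)$ of those $X\in\A(x)$ whose paths are almost surely unbounded.

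\begin{theorem}\label{thm:drawdown}
Assume {\rm(A1), (A2)} and {\rm(R)}. The class $\A_0(x)$ contains $X^*$ and every $X\in\A(x)$ with $\int_0^\infty\sigma_t^2\,dt=\infty$ a.s. For every locally bounded Borel $\xi$, the process $X^*$ minimizes $\Psi_\xi$ over $\A_0(x)$. If there are no claims, and $\xi$ is continuous with $\xi(z)<z$ for $z\ge x$, then the minimum is
\[
1-\exp\Big(-\int_x^\infty\frac{p'(z)}{p(z)-p(\xi(z))}\,dz\Big).
\]
\end{theorem}

\begin{proof}
Let $K>|x|$ and let $\tau$ be the exit time of $X\in\A(x)$ from $(-K,K)$. For a locally integrable $g\ge0$ choose $\psi$ with
\[
\psi'(z)=2p'(z)\int_z^K\frac{g(a)}{p'(a)}\,da .
\]
Then $\psi$ is nondecreasing on $(-\infty,K]$ and $\frac12\psi''+r\psi'=-g$. By It\^o's formula and (R), $\int_0^{t\wedge\tau}g(X_u)\sigma_u^2\,du$ is at most $\psi(K)-\psi(-K)$ plus a continuous local martingale starting at $0$. Hence $\E\int_0^\tau g(X_u)\sigma_u^2\,du<\infty$. The choice $g=1$ gives $\tau<\infty$ when $\int_0^\infty\sigma_t^2\,dt=\infty$. The choice $g=1/s^2$ gives $\tau<\infty$ for $X^*$. This proves the first assertion.

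A path that stays above $\xi(M)$ and is bounded above is bounded. So for $X\in\A_0(x)$,
\[
1-\Psi_\xi(X)=\lim_{b\to\infty}\PP\big(\tau_b<\infty,\ X_t>\xi(M_t)\text{ for all }t\le\tau_b\big).
\]
Each probability on the right is largest for $X^*$, by Corollary \ref{cor:loss} with $h(z,z')=1_{\{z\le\xi(z')\}}$.

The value for $X^*$ is Lehoczky's formula \cite{leh}, and we recall the short derivation by Az\'ema--Yor martingales \cite{ay}. With $F(z):=\exp(-\int_z^bp'/(p-p\circ\xi))$, the process
\[
F(M^*)-\frac{F'(M^*)}{p'(M^*)}\big(p(M^*)-p(X^*)\big)=F(M^*)\,\frac{p(X^*)-p(\xi(M^*))}{p(M^*)-p(\xi(M^*))}
\]
is a local martingale. Stop it when $X^*$ reaches $b$ or $\xi(M^*)$, which happens in finite time. The stopped process stays in $[0,1]$ and ends at $1$ or $0$, respectively. So the probability of reaching $b$ first is $F(x)$, and we let $b\to\infty$.
\end{proof}

The agreement of the optimal controls for ruin and for drawdown, observed in \cite{aby}, thus holds for all control sets that satisfy our assumptions. (The model of \cite{aby} also allows the volatility to vanish, in particular at a safe level, which we do not treat.)

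\subsection{Proportional Reinsurance with Surplus-Dependent Payouts}
Let the retention $u\in(0,1]$ produce the drift $u\theta-c(z)$ and the volatility $u\sigma_0$ at surplus $z$, where $\theta,\sigma_0>0$ and there are no claims. The outflow rate $c$ is Borel, bounded, and bounded away from $0$. A constant $c$ is the case treated in \cite[Section 4.1]{bb}. A step function describes dividends that are paid above a threshold. The ratio $(u\theta-c(z))/(u\sigma_0)^2$ is maximal at
\[
u^*(z)=\min\{2c(z)/\theta,\,1\}.
\]
The extremal coefficients are bounded and $s$ is bounded away from $0$, so (A1) and (A2) hold. Therefore $u^*$ minimizes all losses of types (a)--(c) over $\A(x)$, and every $\Psi_\xi$ over $\A_0(x)$. For a step function $c$ the maximal ratio is discontinuous and depends on the state, so neither comparison theorem of \cite{bb} applies.

\subsection{Controlling the Premium in a Model with Claims}
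Suppose that a price $u\ge0$ attracts the business volume $v(u)=v_0e^{-ku}$, where $v_0,k>0$. Let the fixed costs $c(z)$ be Borel with $0<\inf c\le\sup c\le v_0/k$. We take
\[
\mu=u\,v(u)-c(z),\qquad\sigma^2=\sigma_0^2\,v(u),\qquad\nu(dy)=v(u)\,F(z,dy).
\]
Here the Brownian part models small fluctuations, and $F$ is an arbitrary measurable kernel of claim size distributions. The ratio $\bar\nu/\sigma^2$ does not depend on $u$. So (R) holds for the maximizer of $u-c(z)/v(u)$, which is
\[
u^*(z)=\frac1k\log\frac{v_0}{k\,c(z)} .
\]
Under this control the drift, the volatility and the claim intensity are bounded, and the volatility is bounded away from $0$. This gives (A1), and (A2) follows by the usual piecing together of the diffusion between claim times. Whatever the claim size distributions, the price $u^*$ therefore minimizes all losses of types (a)--(d) over $\A(x)$, and every ruin and drawdown probability over $\A_0(x)$.

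\end{document}
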